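# The Computational Threshold for Learning Interventional Coarsenings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interventional coarsening of a causal DAG groups the variables that descend from the same intervention targets. The RePaRe algorithm of Madaleno, Misra and Markham finds these groups with one $t$-test per variable and intervention, so its sample size is governed by the weakest total effect $\gamma$. We ask whether an algorithm that also uses the dependence between variables can do better. We study linear Gaussian models on $d$ nodes with mean-shift interventions and a margin in adjacency and orientation faithfulness. We show that (i) exhaustive search needs a sample size that does not depend on $\gamma$; (ii) for polynomially small $\gamma$, the threshold for polynomial-time algorithms is $16\gamma^{-2}\log d$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, and the $t$-tests attain it, leading constant included; and (iii) this barrier disappears when the margin covers every dependence between two parents of a common child. In the last case, a new polynomial-time algorithm needs $O(d)$ samples at a fixed margin, whatever the degree and however small $\gamma$ is.

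## 1 Introduction

The first thing one wants to know about an experiment is which variables it affects. Madaleno, Misra and Markham (2026) turn the answer into a causal abstraction, the *interventional coarsening*, by merging variables that are affected by the same interventions. Their algorithm RePaRe learns it in polynomial time by testing each variable separately for a change in mean. In their simulations, accuracy falls quickly as the graph grows, and they attribute this to the power of the tests rather than to the search.

This raises a question: *are the marginal tests wasting data?* There is good reason to think so. An effect fades geometrically along a directed path, so a $t$-test at the far end needs exponentially many samples. Each edge of the path can nevertheless be easy to detect, and a learner could follow the effect one edge at a time.

Earlier work does not decide the matter. Marginal changes have been used to find descendants since Tian and Pearl (2001). The PC algorithm can follow effects edge by edge, but takes time exponential in the degree (Kalisch and Bühlmann, 2007). Shiragur et al. (2024) learn a coarse graph in polynomial time, using independence tests that must be correct even for distant pairs. Hardness results for Bayesian networks (Chickering et al., 2004) do not transfer, because the interventional coarsening is easy to compute from the exact distributions. Appendix A discusses related work further.

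Our answer is that the marginal tests do waste data, but that in the worst case no efficient algorithm can use what they discard. Specifically:

1. we observe that, without a time limit, the size of the weakest effect is irrelevant;
2. we prove that, among polynomial-time learners, RePaRe's tests have the optimal sample size down to the leading constant, assuming only $\mathsf{NP}\not\subseteq\mathsf{P/poly}$;
3. we locate the obstruction in weak dependence between parents of a common child, and give an efficient algorithm, insensitive to effect sizes, for models without it.

The first item follows from standard arguments. The second and third are our contributions.

Section 2 defines the models and three notions of signal strength. Section 3 states the threshold, describes the hard models, and presents the new algorithm. Section 4 discusses limitations. All proofs are in Appendix B.

## 2 Coarsenings with Weak Effects

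We use standard terminology for a DAG $G=(V,E)$ with $|V|=d$. Every node belongs to its own set of descendants $\mathrm{de}(v)$. A set is *ancestral* if it contains the parents of its members. The *moral graph* joins two nodes if they are adjacent or have a common child. The *degree* of $G$ is the largest number of neighbors of a node. Logarithms are natural.

### 2.1 Shift Models

A *shift model* consists of a linear Gaussian structural causal model on $G$, with arbitrary intercepts, and $\iota\ge1$ interventions. Intervention $i$ adds a nonzero constant to the intercept of an unknown target $t_i$, and the targets are distinct. The observational distribution is then $\mathcal N(\mu,\Sigma)$, and the $i$th interventional distribution is $\mathcal N(\mu+\delta^i,\Sigma)$. A learner receives $n$ independent samples from each.

**Definition 1** (Madaleno, Misra and Markham, 2026). The *signature* of a node $v$ is $\sigma(v)=\{i: v\in\mathrm{de}(t_i)\}$. Let $\Pi^{\mathcal I}$ be the partition of $V$ by signature. The *interventional coarsening* $G^{\mathcal I}$ is the DAG on $\Pi^{\mathcal I}$ with an edge $\pi\to\pi'$ between distinct parts whenever $G$ has an edge from $\pi$ to $\pi'$.

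As usual, we represent an intervention by an extra node (Mooij et al., 2020). Let $G^i$ be $G$ with a new source $F$ and the edge $F\to t_i$. For independent $F\sim\mathcal N(0,1)$ and $X\sim\mathcal N(\mu,\Sigma)$, the vector $(F,X+F\delta^i)$ is a linear Gaussian model on $G^i$, which we call the *augmented model*. Conditioning on $F=0$ and on $F=1$ gives the two environments. We write $\rho^i_{uv\mid Z}$ for its partial correlations.

### 2.2 Signal Strength

Finite-sample guarantees require quantitative versions of soundness and faithfulness.

**Definition 2.** Let $\gamma,\lambda\in(0,1)$. A shift model is:

1. *$\gamma$-sound* if $|\delta^i_v|\ge\gamma\sqrt{\Sigma_{vv}}$ for all $i$ and all $v\in\mathrm{de}(t_i)$;
2. *$\lambda$-locally faithful* if $|\rho^i_{uv\mid Z}|\ge\lambda$ whenever, in $G^i$, either $u$ and $v$ are adjacent, or they are the ends of an unshielded triple whose middle node is a collider in $Z$ or a non-collider outside $Z$;
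3. *$\lambda$-morally faithful* if $|\rho^i_{uv\mid Z}|\ge\lambda$ whenever $u$ and $v$ are adjacent in the moral graph of $G^i$ and $d$-connected given $Z$.

The first condition adds a margin to the interventional soundness assumed by RePaRe. The second adds a margin to the adjacency and orientation faithfulness of Ramsey et al. (2006). The third follows from the restricted strong faithfulness of Uhler et al. (2013), if that condition is imposed on conditioning sets of all sizes. Neither notion of faithfulness prevents effects from being tiny:

**Example 3.** Take a path $1\to2\to\cdots\to d-1$ with unit variances and edge weights $1/2$, together with an isolated node $d$. Shift node $1$ by one unit. The model is locally and morally faithful with a margin independent of $d$. However, node $d-1$ moves by only $2^{2-d}$, so a $t$-test needs on the order of $4^d$ samples to tell it from the isolated node.

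## 3 Learning Interventional Coarsenings

We call a learner *efficient* if it is a randomized algorithm that reads the data rounded to $\mathrm{poly}(d)$ bits and runs in time $\mathrm{poly}(d,n)$. We assume throughout that means are at most $2^d$ in absolute value and that the eigenvalues of $\Sigma$ lie in $[2^{-d},2^d]$. Rounding then does not affect our upper bounds.

### 3.1 A Sharp Threshold

Fix $c>0$ and $\varepsilon\in(0,1)$, and put $\gamma=d^{-c}$. Let $\mathcal C_d$ be the class of $\gamma$-sound, $d^{-\varepsilon}$-locally faithful shift models on $d$ nodes with degree at most $d^{\varepsilon}$ and at most $\iota_d$ interventions. Here $\iota_d\geq 1$ is any fixed sequence with $\iota_d=d^{o(1)}$.

**Theorem 4.** As $d\to\infty$, the following hold over $\mathcal C_d$.

**(a)** Exhaustive search learns $G^{\mathcal I}$ with probability $1-o(1)$ from $n=O(d^{3\varepsilon}\log d)$ samples, whatever the value of $c$.

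**(b)** If $n\ge(16+\varepsilon)\gamma^{-2}\log d$, then RePaRe's Welch tests, with critical value $\sqrt{(2+\varepsilon/8)\log d}$, learn all signatures, and hence $\Pi^{\mathcal I}$, with probability $1-o(1)$. If $c\ge\frac12+\varepsilon$, the edges of $G^{\mathcal I}$ can be learned efficiently from the same data.

**(c)** Suppose that, for all large $d$, an efficient learner outputs $\Pi^{\mathcal I}$ with probability at least $1/2$ from
$$n\le(16-\varepsilon)\gamma^{-2}\log d$$
samples, for every model in $\mathcal C_d$ with a single intervention. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Since $c$ may be large and $\varepsilon$ small, the gap between (a) and (c) is an arbitrarily large power of $d$. It occurs already for coarsenings with at most two parts.

The quantity $16\gamma^{-2}\log d$ is the two-sample form of the threshold for recovering the support of a Gaussian mean vector with *independent* coordinates (see Butucea et al., 2018). In the worst case, then, the causal structure is worth nothing to an efficient learner, although it determines the answer from far fewer samples.

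### 3.2 Hiding an Effect

The lower bound encodes Boolean formulas in the covariance matrix. A *formula* means a 3-CNF formula with three distinct variables in each clause. We count satisfying assignments over the variables that occur in it.

**Proposition 5.** Let $\nu=\min\{c,\varepsilon\}/100$ and $k=\lfloor d^\nu\rfloor$. For all large $d$ there are nodes $t,w_1,\dots,w_N$ and a family of pairs $P(\varphi,b)$ of Gaussian distributions on $\mathbb R^d$ with the following properties. The family is indexed by lists $\varphi=(\varphi_1,\dots,\varphi_N)$ of formulas with $k-1$ clauses and by $b\in\{0,1\}^N$.

1. The parameters of $P(\varphi,b)$ can be computed from $\varphi$, $b$ and $\gamma$ to polynomially many bits in polynomial time. The covariance eigenvalues lie between $1/\mathrm{poly}(d)$ and $d$.
2. If each $\varphi_j$ has exactly $b_j$ satisfying assignments, then $P(\varphi,b)$ is a model in $\mathcal C_d$ with the single target $t$, and $w_j\in\mathrm{de}(t)$ if and only if $b_j=1$.
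3. If $\varphi$ is fixed and $b$ is uniform, then every estimator recovers $b$ from $(16-\varepsilon)\gamma^{-2}\log d$ samples per environment with probability $o(1)$, uniformly in $\varphi$.

Each formula becomes a gadget containing a descendant $a$ of the target and a further node $w$. If the formula is unsatisfiable, $w$ is a source. If it has one solution, that solution marks out hidden node sets with $a\to M^L\to M^R\to w$, and the paths through them nearly cancel.

A learner can therefore classify $w$ either by detecting its small shift or by deciding the formula. A minimax argument shows that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, some distribution of formulas closes the second route in all gadgets at once. What remains is $N$ independent Gaussian testing problems.

### 3.3 Learning Without Marginal Tests

In a satisfiable gadget, $a$ and $w$ have common children and are dependent, but only weakly. Moral faithfulness excludes this, and that turns out to be enough.

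Fix an intervention $i$. Estimate the augmented covariance by plugging in the observational sample covariance for $\Sigma$ and the difference of sample means for $\delta^i$. Let $\mathrm{Dep}(u,v\mid Z)$ be true if $|\hat\rho^i_{uv\mid Z}|\ge\lambda/2$. Algorithm 1 grows a set $P$ of known non-descendants. In each round it discards nodes until the remaining descendants of $F$ form a connected component.

> **Algorithm 1:** Descendants from tests on moral edges
>
> 1. Set $P:=\emptyset$.
> 2. Set $W:=V\cup\{F\}$.
> 3. While some $u,v\in W\setminus P$ satisfy $\mathrm{Dep}(u,v\mid W\setminus\{u,v\})$ but not $\mathrm{Dep}(u,v\mid P)$, pick such a pair and delete from $W$ every $x\notin P\cup\{u,v\}$ with $\mathrm{Dep}(u,v\mid P\cup\{x\})$.
> 4. Join $u,v\in W\setminus P$ whenever $\mathrm{Dep}(u,v\mid W\setminus\{u,v\})$, and let $R$ be the connected component of $F$.
> 5. If $W=V\cup\{F\}$, return $R\setminus\{F\}$. Otherwise set $P:=W\setminus R$ and go to step 2.

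**Theorem 6.** There is an absolute constant $C_0$ such that the following holds for every $\lambda$-morally faithful shift model. If $n\ge C_0d/\lambda^2$, then with probability at least $1-1/d$, Algorithm 1 returns $\mathrm{de}(t_i)$ for every $i$, using $O(d^4)$ tests each, and $G^{\mathcal I}$ is learned in polynomial time.

There is no condition on the degree or on $\gamma$. In Example 3, the sample size falls from order $4^d$ to $O(d)$.

Local faithfulness and the condition of Uhler et al. (2013) are two natural ways to put a margin on orientation faithfulness, and either one suffices for the PC algorithm. Theorems 4 and 6 show that they fall on opposite sides of a computational barrier.

## 4 Discussion and Limitations

The dependence of RePaRe on the weakest effect looks like a statistical limitation. Under local faithfulness it is a computational one: the data determine the coarsening much earlier, but no efficient method improves on the $t$-tests by even a constant factor. Under moral faithfulness the dependence can be removed altogether.

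Theorem 4 is a worst-case, asymptotic statement about exact recovery. Its hard models have growing degree, nearly cancelling paths, and a target shift of order $\log d$ standard deviations. It does not rule out gains on typical models. The constant $16$ refers to equal sample sizes and pure mean shifts. Moral faithfulness is also restrictive, since conditioning on even a distant descendant of a collider must leave the parents of that collider visibly dependent. We have not evaluated Algorithm 1 empirically.

We leave open whether the threshold persists when all edge weights are nonnegative, so that paths cannot cancel, and whether it follows from the weaker assumption $\mathsf{NP}\ne\mathsf{RP}$.

# Supplementary Material

## A Additional Related Work

### A.1 Coarse Causal Discovery

Madaleno, Pereira and Markham (2026) extend coarsening to cyclic non-Gaussian models. Mazaheri et al. (2026) use changes under interventions to relax faithfulness.

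The closest predecessor of Algorithm 1 is the prefix-set method of Shiragur et al. (2024). From it we take the idea of conditioning on a growing ancestral set, and the collider test in step 3, which also appears in Magliacane et al. (2016). The new point is that descendants can be found when dependence is guaranteed to be detected only for pairs in the moral graph.

### A.2 Lower Bounds

Hiding a separating set inside a clique is the idea behind the lower bounds on the number of independence tests in Zhang et al. (2024) and Franquesa Monés et al. (2026). Those bounds concern fine-grained structure and do not apply to algorithms that inspect the data directly.

Statistical-computational gaps have been derived from worst-case hardness for sparse regression with a fixed design (Zhang et al., 2014; Gao and Aragam, 2025) and for specially constructed concept classes (Blanc et al., 2025). Those results hold up to constant or larger factors, whereas Theorem 4 determines the leading constant.

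Our proof uses three standard tools: the conflict graph of a formula (Feige et al., 1996), the hybrid argument from cryptography, and the minimax argument behind the hard-core lemma (Impagliazzo, 1995, who credits that proof to Nisan).

## B Proofs for Results in the Main Text

### B.1 Upper Bounds

**Lemma 7.** There is an absolute constant $C_0$ such that, if $p\geq1$ and $n\ge C_0\lambda^{-2}\min\{p\log d,\,d\}$, the following holds with probability at least $1-1/d$. Every $\hat\rho^i_{uv\mid Z}$ involving at most $p$ nodes of $V$ is within $\lambda/3$ of $\rho^i_{uv\mid Z}$.

*Proof.* The singular values of an $n'\times p$ standard Gaussian matrix lie within $\sqrt p+y$ of $\sqrt{n'}$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). A standard Gaussian vector in $\mathbb R^p$ has norm at most $\sqrt p+y$ with probability at least $1-e^{-y^2/2}$.

Let $\xi$ be a small constant multiple of $\lambda$. Apply these bounds after whitening. Take a union bound over the $\iota\le d$ interventions and over either all $p$-subsets $T\subseteq V$ or the single set $T=V$. This gives
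$$(1-\xi)\Sigma_T\preceq\hat\Sigma_T\preceq(1+\xi)\Sigma_T,\qquad \|\Sigma_T^{-1/2}(\hat\delta^i-\delta^i)_T\|\le\xi .$$
The augmented covariance on $\{F\}\cup T$ has quadratic form $(x_0+x^\top\delta^i_T)^2+x^\top\Sigma_Tx$, so its estimate is within a factor $1\pm3\xi$ in the Loewner order. This relation passes to principal submatrices and Schur complements. For a $2\times2$ matrix, it changes the correlation by $O(\xi)$. ∎

**Lemma 8.** Suppose the model is $\lambda$-locally or $\lambda$-morally faithful and the event of Lemma 7 holds with $p=d$. Given the signatures, the edges of $G^{\mathcal I}$ can be found in polynomial time.

*Proof.* Signatures can only grow along edges, so consider parts with $\sigma(\pi)\subsetneq\sigma(\pi')$. The set $W=\{v:\sigma(v)\subseteq\sigma(\pi')\}$ is ancestral, and no edge leads from $\pi'$ to $W\setminus\pi'$. Test every pair $u\in\pi$, $v\in\pi'$ given $F$ and the rest of $W$.

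An edge $u\to v$ is detected under either faithfulness condition. If there is no edge from $\pi$ to $\pi'$, then no such pair is adjacent or has a common child in $W$, so all the tested partial correlations are zero. ∎

*Proof of Theorem 4(a).* Let $s=\lfloor d^\varepsilon\rfloor$ and $\lambda=d^{-\varepsilon}$, and apply Lemma 7 with $p=s+3$. Nonadjacent nodes of $G^i$ are separated by the parents of one of them. Hence $u,v$ are nonadjacent exactly when $\mathrm{Dep}(u,v\mid Z)$ fails for some $Z$ with $|Z|\le s+1$. By local faithfulness, such a $Z$ contains the middle node of an unshielded triple with ends $u,v$ exactly when that node is a non-collider.

This gives the skeleton and v-structures of $G^i$, which determine its $d$-separations (Verma and Pearl, 1990). The set $\mathrm{de}(t_i)$ consists of the nodes $d$-connected to $F$ given $\emptyset$. The edges of $G^{\mathcal I}$ come from the skeleton and are oriented by inclusion of signatures. ∎

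*Proof of Theorem 4(b).* Let $y=\sqrt{(2+\varepsilon/8)\log d}$. Each Welch statistic has the form $(\eta+\zeta)/\hat s$, where $\zeta\sim\mathcal N(0,1)$ and $\hat s^2\sim\chi^2_{2n-2}/(2n-2)$. For a non-descendant $\eta=0$, and for a descendant $|\eta|\ge\gamma\sqrt{n/2}\ge2y$.

Since $n\ge d^{2c}$, with probability $1-o(1)$ all the $\hat s$ are $1+o(1)$ simultaneously. A test then errs only if $|\zeta|\ge(1-o(1))y$, which has probability at most $d^{-1-\varepsilon/16+o(1)}$. There are at most $d^{1+o(1)}$ tests, so all are correct with probability $1-o(1)$.

If $c\ge\frac12+\varepsilon$, then $n\ge C_0d^{1+2\varepsilon}$ for large $d$, and Lemmas 7 and 8 give the edges. ∎

### B.2 The Gadget

Fix a formula with $k-1$ clauses. A *candidate* is a clause together with one of the seven assignments to its variables that satisfy it. Two candidates *conflict* if they disagree on a variable. Let $K$ consist of the candidates and an extra element $0$. Put $U=K\cup\{*\}$ and $m=|U|=7k-5$. The elements $0$ and $*$ have no conflicts. Let $C\in\{0,1\}^{U\times U}$ be the conflict matrix.

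A *solution* is a conflict-free $k$-subset $M\subseteq K$. It contains $0$ and one candidate for each clause, so solutions correspond bijectively to satisfying assignments. We call the elements of $K\setminus M$ *decoys*. Each decoy conflicts with the member of $M$ that has the same clause.

In this subsection $m$ is large, and all estimates are uniform in the formula and the conditioning set. Put $\tau=m^{-4}$ and $\beta=\tau/(1+k\tau)$, and define
$$f=\mathbf 1_K+k\beta e_*,\qquad g=e_0+\beta e_*,$$
$$A=I+\tau\mathbf 1\mathbf 1^\top+\tau^2C,\qquad Q=ff^\top-k^2gg^\top+\tau^7C,\qquad S=\begin{pmatrix}A&\tau^{11}Q\\ \tau^{11}Q&A\end{pmatrix}.$$
The matrix $S$ is indexed by a left and a right copy of $U$. It is a covariance matrix because $\|S-I\|=O(m\tau)$. Let $a$ and $w$ be the left and right copies of $*$, and note that $S_{aw}=0$.

For a set $Z$ of nodes, let $Z_L,Z_R\subseteq U$ be its two halves. Write $S_{uv\mid Z}$ for a conditional covariance. Treating $\{u,v\}$ as unordered, call $(u,v,Z)$ *exceptional* in the following cases:

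- **(E0)** $\{u,v\}=\{a,w\}$ and $Z=\emptyset$;
- **(E1)** $u=a$, $v$ is on the right, $Z_L$ is a solution $M$, and $\{v\}\cup Z_R\subseteq M\cup\{*\}$;
- **(E2)** the mirror image of (E1), with $w$ in place of $a$.

**Lemma 9.** If $(u,v,Z)$ is not exceptional, then $|S_{uv\mid Z}|\ge\tau^{20}/5$. If also $a\notin\{u,v\}$, then adding $a$ to $Z$ or removing it keeps the triple non-exceptional and preserves the sign of $S_{uv\mid Z}$.

*Proof.* All off-diagonal entries of $S$ are $O(\tau)$. So if $u$ and $v$ are on the same side, then $S_{uv\mid Z}=\tau+O(m\tau^2)$ and both claims hold. From now on, $u$ is on the left and $v$ is on the right.

*Residuals.* For $x\in U$ and $Y\subseteq U\setminus\{x\}$, let $r_{x,Y}\in\mathbb R^U$ equal $1$ at $x$, equal $-A_{YY}^{-1}A_{Yx}$ on $Y$, and vanish elsewhere. A Neumann series gives
$$r_{x,Y}(z)=-\tau\,(1+O(m\tau))\qquad(z\in Y).\tag{1}$$
Put $r=r_{u,Z_L}$ and $r'=r_{v,Z_R}$, and let $X=(X_L,X_R)\sim\mathcal N(0,S)$. The variables $r^\top X_L$ and $r'^\top X_R$ differ from $X_u$ and $X_v$ by functions of $X_Z$. Each is uncorrelated with its own half of $X_Z$. Since $\|Q\|=O(m^2)$, the covariance of each with $X_Z$ has norm $O(\tau^{11}m^2)$. Therefore
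$$S_{uv\mid Z}=\tau^{11}\,r^\top Qr'+O(\tau^{21}).\tag{2}$$
It suffices to show $|r^\top Qr'|\ge\tau^9/4$ and to track the sign. Write
$$r^\top Qr'=\Psi+\tau^7r^\top Cr',\qquad \Psi=(f^\top r)(f^\top r')-k^2(g^\top r)(g^\top r').$$
By (1), $|r^\top Cr'|\le2$. So whenever $|\Psi|\ge\tau^6/4$, the required bound holds and the sign is that of $\Psi$.

*The factors of $\Psi$.* For $x\in K$, (1) gives
$$f^\top r_{x,Y}=1+O(m\tau),\qquad g^\top r_{0,Y}=1+O(\tau^2),\qquad g^\top r_{x,Y}\in[-2\tau,0]\quad(x\ne0).\tag{3}$$
For $x=*$, define
$$h=\mathbf 1^\top(I+\tau^2C_{YY})^{-1}\mathbf 1,\qquad D=k-h,\qquad \kappa=\frac{\tau}{(1+k\tau)(1+h\tau)}=\tau(1+o(1)).$$
By the Sherman–Morrison formula, $A_{YY}^{-1}A_{Y*}=\tau(I+\tau^2C_{YY})^{-1}\mathbf 1/(1+h\tau)$. Since $0$ has no conflicts, we obtain the exact identities
$$f^\top r_{*,Y}=\kappa D,\qquad g^\top r_{*,Y}=\begin{cases}-\kappa\tau D,&0\in Y,\\ \kappa(1+h\tau),&0\notin Y.\end{cases}\tag{4}$$
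If $Y$ contains $e$ conflicting pairs, expanding the inverse gives $D=k-|Y|+2e\tau^2(1+o(1))$. Hence:

- $|D|\ge1/2$ if $|Y|\ne k$;
- $D\ge\tau^2$ if $|Y|=k$ and $Y$ is not a solution;
- $D=0$ if $Y$ is a solution.

Below, $h,D,\kappa$ refer to $Z_L$ and their primed versions to $Z_R$. Up to exchanging the sides, there are four cases.

*Case 1: $u,v\in K$.* By (3), $\Psi=1-k^2+o(1)$ if both nodes are copies of $0$, and $\Psi=1+o(1)$ otherwise.

*Case 2: $u=a$, $v\in K$, and $Z_L$ is not a solution.* We combine (3) and (4).

- If $0\in Z_L$, then $\Psi/\kappa=D(1+o(1))$.
- If $0\notin Z_L$ and $v=0$, then $\Psi/\kappa=k-|Z_L|-k^2+o(1)\le-1$.
- If $0\notin Z_L$ and $v\ne0$, then $\Psi/\kappa$ is $D(1+o(1))$ plus a term in $[0,3k^2\tau]$. This term cannot cancel $D$, because either $D>0$ or $D\le-1/2$.

Thus $|\Psi|\ge\tau^3/4$, and the sign does not depend on $Z_R$.

*Case 3: $u=a$, $v=w$, $Z\ne\emptyset$, and neither half of $Z$ is a solution.* We use (4) on both sides.

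- If $0$ is in both halves, then $\Psi/(\kappa\kappa')=DD'(1-k^2\tau^2)$.
- If $0$ is in exactly one half, say $Z_L$, then $\Psi/(\kappa\kappa')=D\,[D'+k^2\tau(1+h'\tau)]$. The bracket has absolute value at least $\tau^2$, because $D'\geq\tau^2$ or $D'\le-1/2$.
- If $0$ is in neither half, then
$$\frac{\Psi}{\kappa\kappa'}=DD'-k^2(1+h\tau)(1+h'\tau)=\big[(k-|Z_L|)(k-|Z_R|)-k^2\big]-k^2\tau\,(|Z|+o(1)).$$
The bracket is an integer. The subtracted term is $o(1)$ and is at least $\tau$, since $Z\ne\emptyset$. So the whole expression has absolute value at least $\tau$.

Thus $|\Psi|\ge\tau^6/4$.

*Case 4: $u=a$ and $Z_L$ is a solution $M$.* Here $r=e_*-\beta\mathbf 1_M$, and $f^\top r=g^\top r=0$ by (4). Hence
$$Qr=-\tau^7\beta\,C\mathbf 1_M.\tag{5}$$
The vector $C\mathbf 1_M$ vanishes on $M\cup\{*\}$ and has entries in $[1,m]$ at the decoys. By (1):

- if $v$ is a decoy, then $r^\top Qr'\le-\tau^8/4$;
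- if $v$ is not a decoy but $Z_R$ contains one, then $r^\top Qr'\ge\tau^9/4$;
- otherwise the triple is of type (E1).

This proves the bound. If $a\notin\{u,v\}$, the triple falls under Case 1 or under the mirror image of Case 2 or Case 4. In each of these, neither the sign nor exceptionality depends on whether $a\in Z$. ∎

We now add a weak effect. Let $0<\theta\le\tau^{23}$. Obtain $\Gamma^1$ from $S$ by adding $(1+\tau)\theta\beta^{-2}gg^\top$ to both off-diagonal blocks and then dividing by $1+\tau$. It has unit diagonal, and $\Gamma^1_{aw}=\theta$. Let $\Gamma^0$ be the covariance obtained from $\Gamma^1$ by replacing $X_w$ with $X_w-\theta X_a$, so that $\Gamma^0_{aw}=0$. Both matrices are defined for every formula and can be computed without solving it.

**Lemma 10.** The conclusions of Lemma 9 hold for $\Gamma^0$ and $\Gamma^1$, with the lower bound $\tau^{21}$. Moreover, if the formula has exactly $b\in\{0,1\}$ solutions, then $\mathcal N(0,\Gamma^b)$ is Markov to a DAG $H^b$ such that:

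1. $a$ is a source and an ancestor of every node other than $w$;
2. $a$ is an ancestor of $w$ if and only if $b=1$;
3. no triple $(u,v,Z)$ constrained by local faithfulness in $H^b$ is exceptional.

*Proof.* Both matrices are within $O(\theta/\tau^2)=O(\tau^{21})$ of $S/(1+\tau)$ in operator norm. Conditional covariances are $O(1)$-Lipschitz on matrices with spectrum in $[1/2,2]$. This proves the first claim.

If there is no solution, order $a$ and $w$ first, and let $H^0$ contain all forward edges except the one between $a$ and $w$. The Markov property is just $\Gamma^0_{aw}=0$. The only exceptional triple is (E0). It is unconstrained, because every common neighbor of $a$ and $w$ is a collider outside $Z=\emptyset$.

If $M$ is the unique solution, let $M^L$ and $M^R$ be its two copies. Order the nodes as
$$a,\quad M^L,\quad M^R,\quad w,\quad\text{all decoys}.$$
Let $H^1$ contain all forward edges except those from $a$ to $M^R\cup\{w\}$ and those from $M^L$ to $w$. Identity (5) is unchanged by adding a multiple of $gg^\top$ to $Q$, since $g^\top r=0$. It shows that $X_a$ is independent of $X_{M^R\cup\{w\}}$ given $X_{M^L}$. Symmetrically, $X_w$ is independent of $X_{M^L\cup\{a\}}$ given $X_{M^R}$. These two statements imply the ordered Markov property for $H^1$.

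All exceptional pairs are nonadjacent in $H^1$. In (E0), their common neighbors are decoys, which are colliders outside $Z$. In (E1), each common neighbor is either such a decoy or a node of $M^L$, which is a non-collider in $Z$. The same holds in (E2) with $M^R$ in place of $M^L$. This proves item 3. Items 1 and 2 are immediate for both graphs. ∎

### B.3 Proof of Proposition 5

*Construction.* Let $N=2^\ell$ be the largest power of two with $(2m+1)N\le d$, so that $N\ge d^{1-\nu}/28$. Take a complete binary tree directed away from its root $t$, with leaves $a_1,\dots,a_N$. Add $F\to t$, and count it as a tree edge. With $q=1-\ell^{-2}$, set
$$X_{\text{child}}=q\,X_{\text{parent}}+\sqrt{1-q^2}\;\mathcal N(0,1)$$
along every tree edge, using independent noises. Put $\omega=q^{\ell+1}=1-o(1)$ and $\theta=\gamma/\omega$. Since $\nu\le c/100$, we have $\theta\le m^{-92}=\tau^{23}$ for large $d$.

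Attach the gadget of $\varphi_j$ by identifying its node $a$ with $a_j$, and write $w_j$ for its node $w$. Independently for each $j$, draw its other variables from their conditional law given $X_{a_j}$ under $\mathcal N(0,\Gamma^0)$. Then add
$$b_j\,\theta\,(X_{a_j}-\omega/2)\tag{6}$$
to $X_{w_j}$ alone. Pad the model to $d$ nodes with isolated standard Gaussians. Let $P(\varphi,b)$ be the pair of laws given $F=0$ and $F=1$.

In the augmented model, where $F\sim\mathcal N(0,1)$, gadget $j$ has covariance $\Gamma^{b_j}$ and all variances are at most $1$. The precision matrix $\Theta$ satisfies
$$\Theta_{uu}\le\frac{3}{1-q^2}\le3\ell^2\quad\text{for every node},\qquad \Theta_{uv}=-\frac{q}{1-q^2}\quad\text{for every tree edge}.\tag{7}$$
The observational precision matrix is a principal submatrix of $\Theta$. Taking traces gives the eigenvalue bounds. All parameters are explicit, so item 1 holds.

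*Item 2.* By Lemma 10, $P(\varphi,b)$ is a shift model with target $t$ on the tree with the DAGs $H^{b_j}$ attached. Its degree is at most $2m\le d^\varepsilon$, and $w_j\in\mathrm{de}(t)$ exactly when $b_j=1$.

Tree nodes shift by at least $\omega$. A node $v$ of gadget $j$ shifts by $\omega\Gamma^{b_j}_{av}$. For $v\ne w_j$, this is at least $\omega\tau^{21}\ge\gamma$ in absolute value. For $v=w_j$, it equals $b_j\gamma$. So the model is $\gamma$-sound.

For local faithfulness there are three kinds of pairs to check.

*(i) Tree edges.* A tree edge $uv$ is a bridge in the graph of nonzero entries of $\Theta$. Conditioning on or marginalizing other variables therefore leaves the $(u,v)$ precision entry unchanged, and it cannot increase diagonal entries. By (7), $|\rho_{uv\mid Z}|\ge q/3\ge1/4$.

*(ii) Pairs in one gadget.* Let $\Gamma$ be the covariance of the gadget and $Y$ the part of $Z$ inside it. All common neighbors of $u$ and $v$ lie in the gadget. So if $(u,v,Z)$ is constrained, then $(u,v,Y)$ is not exceptional, by Lemma 10.

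The gadget is independent of all other variables given $X_a$. If $a\in Z$, the conditional covariance is therefore $\Gamma_{uv\mid Y}$. Otherwise, the law of total covariance shows that it is an affine function of $\mathrm{Var}(X_a\mid X_Z)$, namely
$$\mathrm{Cov}(X_u,X_v\mid X_Z)=p\,\Gamma_{uv\mid Y}+(1-p)\,\Gamma_{uv\mid Y\cup\{a\}},\qquad p=\frac{\mathrm{Var}(X_a\mid X_Z)}{\mathrm{Var}(X_a\mid X_Y)}.$$
Here $1\ge p\ge1/\Theta_{aa}\ge1/(3\ell^2)$. If $a\in\{u,v\}$, the second term is zero. If not, the two terms have the same sign by Lemma 10. In all cases $|\rho_{uv\mid Z}|\ge\tau^{21}/(3\ell^2)$.

*(iii) Other unshielded triples.* At least one edge of such a triple is a tree edge. Its middle node $x$ is a tree node, so it has one parent and is a non-collider. It also separates $u$ from $v$ in the moral graph. For $x\notin Z$, parts (i) and (ii) give
$$|\rho_{uv\mid Z}|=|\rho_{ux\mid Z}\,\rho_{xv\mid Z}|\ge\tau^{21}/(12\ell^2).$$

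Finally, $\tau^{21}/(12\ell^2)=d^{-84\nu-o(1)}\ge d^{-\varepsilon}$ for large $d$. This proves item 2.

*Item 3.* We may take $n=\lfloor(16-\varepsilon)\gamma^{-2}\log d\rfloor$. Condition on the data at the tree nodes and the isolated nodes, which are independent of $b$. The pairs consisting of $b_j$ and the data of gadget $j$ are then independent over $j$.

By (6), the two hypotheses about $b_j$ are Gaussian with the same covariance. Their squared Mahalanobis distance is
$$\Delta_j^2=\theta^2\,\big[(\Gamma^0)^{-1}\big]_{ww}\sum_{\text{all }2n\text{ samples}}(X_{a_j}-\omega/2)^2 .$$
The precision entry is $1+o(1)$. The variable $X_{a_j}$ has variance $1-\omega^2$ and mean $0$ or $\omega$, so each summand has expectation $1-3\omega^2/4=1/4+o(1)$. Since $n\ge d^{2c}$, Bernstein's inequality shows that all $N$ sums are $(1+o(1))n/2$ with probability $1-o(1)$. On this event, $\Delta_j^2\le(8-\varepsilon/3)\log d$ for every $j$.

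The Bayes error for $b_j$ is then
$$\Pr\big(\mathcal N(0,1)>\Delta_j/2\big)\ge d^{-1+\varepsilon/24-o(1)}.$$
By independence, any estimator recovers all of $b$ with conditional probability at most $\exp(-Nd^{-1+\varepsilon/24-o(1)})$. This is $o(1)$, because $N\ge d^{1-\varepsilon/100}/28$. ∎

### B.4 Proof of Theorem 4(c)

We use the theorem of Valiant and Vazirani (1986) in the following form. There is a randomized polynomial-time map from CNF formulas to 3-CNF formulas that preserves unsatisfiability and, with inverse-polynomial probability, sends a satisfiable formula to one with exactly one satisfying assignment. Splitting short clauses on existing variables puts the output in our format without changing the number of assignments.

Let $\mathcal F_0$ and $\mathcal F_1$ be the sets of formulas with $k-1$ clauses, on variables from a fixed set of size $3k$, that have no solution and exactly one solution, respectively. By repeating the map and fixing its random bits, polynomial-size circuits separating $\mathcal F_1$ from $\mathcal F_0$ for all large $k$ imply $\mathsf{NP}\subseteq\mathsf{P/poly}$. We construct such circuits from the learner.

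*Step 1: any two distributions can be distinguished.* Let $\mu_0$ and $\mu_1$ be arbitrary distributions on $\mathcal F_0$ and $\mathcal F_1$. For $0\le i\le N$, consider the following experiment:

1. Draw $b$ uniformly.
2. Independently draw $\varphi_j\sim\mu_{b_j}$ for $j\le i$ and $\varphi_j\sim\mu_0$ for $j>i$.
3. Run the learner on samples from $P(\varphi,b)$.
4. Guess $b_j=1$ exactly when the learner puts $w_j$ in the same part as $t$.

Let $p_i$ be the probability that all guesses are correct. Proposition 5(2) gives $p_N\ge1/2$. In experiment $0$, $\varphi$ is independent of $b$, so Proposition 5(3) gives $p_0=o(1)$, uniformly in $\mu_0$. Hence $p_i-p_{i-1}\ge0.4/N$ for some $i$.

These two experiments differ only when $b_i=1$, and then only in the law of $\varphi_i$. Condition on $b_i=1$, which can only increase the difference. Success is now a function of $\varphi_i$ and of randomness independent of it: the other bits and formulas, the learner's coins, and the standard Gaussian vectors that generate the samples through a Cholesky factor.

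By Proposition 5(1), we can compute the samples to any polynomial number of bits in polynomial time, provided no Gaussian coordinate exceeds $d$ in absolute value. Given $(\varphi,b)$, each data entry is Gaussian with variance at least $1/\mathrm{poly}(d)$. If we compute $d$ more bits than the learner reads, the rounded data are therefore exactly right except with probability $2^{-\Omega(d)}$.

By averaging, we can fix all the randomness other than $\varphi_i$ and hardwire it. This gives a Boolean circuit $T$ with
$$\mathbb E_{\mu_1}T-\mathbb E_{\mu_0}T\ge\frac1{3d}.$$
Its size is bounded by a polynomial in $d$ that does not depend on $\mu_0$ or $\mu_1$.

*Step 2: one circuit decides every formula.* Consider the finite zero-sum game in which one player picks a circuit $T$ of that size, the other picks $(\psi_0,\psi_1)\in\mathcal F_0\times\mathcal F_1$, and the payoff is $T(\psi_1)-T(\psi_0)$. The expected payoff against a mixed strategy depends only on its two marginals. So by Step 1, the value of the game is at least $1/(3d)$.

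By the minimax theorem, there is a distribution on circuits such that
$$\min_{\psi\in\mathcal F_1}\mathbb E\,T(\psi)-\max_{\psi\in\mathcal F_0}\mathbb E\,T(\psi)\ge\frac1{3d}.$$
There are $2^{O(k\log k)}$ formulas. By Hoeffding's inequality and a union bound, the average of some $O(d^2k\log k)$ circuits is within $1/(9d)$ of $\mathbb E\,T(\psi)$ for every $\psi$. Comparing this average with a fixed threshold separates $\mathcal F_1$ from $\mathcal F_0$.

Every large $k$ equals $\lfloor d^\nu\rfloor$ for some $d\le(k+1)^{1/\nu}$, so the resulting circuits have size $\mathrm{poly}(k)$. ∎

### B.5 Proof of Theorem 6

Work on the event of Lemma 7 with $p=d$, and fix $i$. Then $\mathrm{Dep}$ is false for every $d$-separated triple, and it agrees with $d$-connection for every pair in the moral graph of $G^i$. In particular, if $W$ is ancestral, then $\mathrm{Dep}(u,v\mid W\setminus\{u,v\})$ holds exactly when $u$ and $v$ are adjacent or have a common child in $W$. Every further test on such a pair is correct.

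Write $\mathcal D=\mathrm{de}(F)$. We maintain the invariant that $P$ and $W$ are ancestral, $P\cup\{F\}\subseteq W$, and $P\cap\mathcal D=\emptyset$.

Since $P$ is ancestral, a path with ends outside $P$ that meets $P$ has a non-collider in $P$, and no node outside $P$ has a descendant in $P$. Conditioning on $P$ therefore amounts to deleting it. Write $u\sim v$ if $u$ and $v$ have a common ancestor in $G^i-P$. We use two facts.

- The nodes $u,v$ are $d$-connected given $P$ if and only if $u\sim v$.
- If $u\not\sim v$, then $u,v$ are $d$-connected given $P\cup\{x\}$ if and only if $u\sim x$ and $x\sim v$.

The first is standard. For the second, a connecting walk must have a collider, and all its colliders equal $x$. Its first and last collider-free segments give $u\sim x$ and $x\sim v$. Conversely, if these two relations hold, then $x$ is an ancestor of neither $u$ nor $v$, since $u\not\sim v$. The two collider-free paths witnessing them thus point into $x$, and together they form a connecting walk.

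*Step 3 preserves the invariant and terminates.* It deletes the set $\{x\in W\setminus P: u\sim x,\ x\sim v\}$ for a pair with $u\not\sim v$. This set is closed under descendants within $W$, so $W$ stays ancestral. It contains neither $u$ nor $v$. It does not contain the source $F$, which would otherwise be a common ancestor of $u$ and $v$. It is nonempty, because $u$ and $v$ are nonadjacent and so have a common child in $W\setminus P$.

*Step 4 finds $R=\mathcal D\cap W$.* Suppose some node of $\mathcal D\cap W$ has a parent outside $\mathcal D\cup P$. Let $x$ be the first such node in a topological order, and let $v$ be that parent. Since $x\ne F$, it also has a parent $u\in\mathcal D$. By the choice of $x$, all ancestors of $u$ in $G^i-P$ lie in $\mathcal D$, whereas no ancestor of $v$ does. So $u\not\sim v$, although $u,v\in W\setminus P$ have the common child $x\in W$. This contradicts the termination of step 3.

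Hence no edge drawn in step 4 leaves $\mathcal D\cap W$. This set is connected, because $W$ is ancestral. So it equals $R$.

*Step 5 is correct and makes progress.* If $W=V\cup\{F\}$, the algorithm returns $\mathcal D\setminus\{F\}=\mathrm{de}(t_i)$. Otherwise, the new set $P$ is $W\setminus\mathcal D$, which is ancestral and contains the old one. The last pair $u,v$ picked in step 3 is still in $W$. Any two nodes of $\mathcal D$ have the common ancestor $F$ in $G^i-P$, so one of $u,v$ lies outside $\mathcal D$. Thus $P$ grows strictly.

There are therefore at most $d+1$ rounds. Each has at most $d$ iterations of step 3, and each iteration uses $O(d^2)$ tests, as does step 4. Running the algorithm for every $i$ gives all signatures, and Lemma 8 gives the edges of $G^{\mathcal I}$. ∎
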